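# On the Smoothness That Preserves the Order of Multipoint Newton-Type Methods in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider multipoint methods without memory that are built from an operator, its derivatives and analytic operator weights. To each method we attach an integer $\sigma$, read off from its evaluation points. We prove that the order which the method has on polynomial systems of all dimensions persists in every Banach space, provided the root is simple and the derivative of order $\sigma-1$ is continuous and center-Lipschitz. If the method uses only values and first derivatives, at points with pairwise distinct orders of accuracy, a center-Lipschitz second derivative suffices, however high the order. For every $\sigma\ge2$ there is a method for which no Hölder condition can replace the Lipschitz condition. Bate et al. (2024) treated one scheme of this class, using three derivatives in a commutative Banach algebra. We also correct and sharpen their theorem. For $p\ge3$ and a center-Lipschitz second derivative, that scheme raises every method of order $p$ to order $p+3$ if and only if the normalized second derivative at the root is an associative product. Otherwise the guaranteed order is $p+2$.

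**Keywords:** Fréchet derivative; order of convergence; multipoint method; center-Lipschitz condition; Kergin interpolation; convergence ball

**MSC:** 65J15; 65H10; 41A05

## 1. Introduction

Integral equations, boundary value problems and their discretizations can be written as

$$\Psi(x)=0, \tag{1}$$

where $\Psi:\Omega\subseteq X\to Y$, the spaces $X,Y$ are real Banach spaces, and $\Omega$ is open. Near a simple solution $\xi$, Newton's method

$$x_{n+1}=x_n-\Psi'(x_n)^{-1}\Psi(x_n) \tag{2}$$

converges quadratically if $\Psi'$ is Lipschitz. Higher orders are obtained by adding intermediate points. Cordero et al. [1] proposed the scheme

$$\begin{aligned}
y_n&=x_n-\Psi'(x_n)^{-1}\Psi(x_n),\qquad z_n=\vartheta(x_n,y_n),\\
x_{n+1}&=z_n-\Big[I+S_n+\tfrac32S_n^2\Big]\Psi'(x_n)^{-1}\Psi(z_n),\qquad S_n=I-\Psi'(x_n)^{-1}\Psi'(y_n),
\end{aligned} \tag{3}$$

to raise the order $p$ of $\vartheta$ to $p+3$. It contains the methods of [2–4].

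Such orders are usually derived by Taylor expansion in Euclidean space, with many more derivatives than the method uses. Bate et al. [5, Theorem 1] stated the order $p+3$ for (3) in commutative Banach algebras, under conditions on the first three derivatives. Jarratt-type methods were treated with three derivatives in [6–8]. Each of these proofs is a computation for a particular scheme, and none covers even $\Psi(t)=t+t^2/2+|t|^3$ at $t=0$. Analyses that use only the first derivative, such as [9], give a convergence ball but do not prove the high order.

We know of no earlier result that bounds the required smoothness for all these methods at once. Our contributions are the following.

(i) Every method in the class of Definition 1 keeps, in every Banach space, the order that it has on polynomial systems of all dimensions, provided $\Psi^{(\sigma-1)}$ is continuous and center-Lipschitz at $\xi$ (Theorem 1). The index $\sigma$ is given by the counting formula (5).

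(ii) For methods that use only $\Psi$ and $\Psi'$, at points with pairwise distinct orders of accuracy, $\sigma\le3$. Two derivatives then suffice for any number of steps and any order (Corollary 1).

(iii) For each $\sigma\ge 2$, some method of index $\sigma$ loses its order when the Lipschitz condition is weakened to a Hölder condition (Proposition 1).

(iv) Theorem 1 of [5] is false as stated, already for a cubic system in $\mathbb R^2$ (Example 1). For $p\ge3$ and a center-Lipschitz $\Psi''$, the order $p+3$ holds for all $\vartheta$ exactly when $\Psi'(\xi)^{-1}\Psi''(\xi)$ is associative. We prove this with an explicit radius, without a third derivative or an algebra structure on $X$ (Theorem 2).

Several ingredients are borrowed. Replacing an operator by another with the same data is the basic device of the theory of maximal order [10,11], where it yields upper bounds on the order. Tree expansions come from Runge–Kutta theory [12], where the gap between scalar and vector orders [13] and the role of decoupled systems [14] are well understood. We also use Kergin interpolation [15,16]. The new step is to adjoin to (1) an auxiliary system whose coordinates separate the evaluation points by their accuracy. Each group of points can then be interpolated separately, with low degree.

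Section 2 contains the definitions and two lemmas. The main results are proved in Section 3. Section 4 gives examples, and Section 5 concludes.

## 2. Preliminary Concepts

Let $\mathcal O(\xi,R)=\{x:\|x-\xi\|<R\}\subseteq\Omega$, with $R<\infty$. We use the following conditions, where $k\ge1$ and $L_k>0$.

$(A_0)$ $\Psi$ is $C^1$ on $\mathcal O(\xi,R)$, $\Psi(\xi)=0$, and $\Psi'(\xi)$ has a bounded inverse.

$(A_k)$ $\Psi$ is $C^k$ on $\mathcal O(\xi,R)$, and $\|\Psi'(\xi)^{-1}(\Psi^{(k)}(x)-\Psi^{(k)}(\xi))\|\le L_k\|x-\xi\|$ there.

For $k\ge2$, $(A_k)$ implies $(A_{k-1})$. The hypotheses of [5] imply $(A_0)$–$(A_2)$, and they also require a center-Lipschitz third derivative. We work with the normalized operator

$$F(u)=\Psi'(\xi)^{-1}\Psi(\xi+u),\qquad F(0)=0,\quad F'(0)=I. \tag{4}$$

**Definition 1.** *A* method *has nodes $u_1=x,u_2,\dots,u_m$, multiplicities $n_1\ge2$ and $n_2,\dots,n_m\ge1$, and an output $u_{m+1}$, which is the next iterate. Its data are*

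$$D_{i,d}=\Psi'(x)^{-1}\Psi^{(d)}(u_i),\qquad 0\le d<n_i.$$

*For each $j\le m$, the difference $u_{j+1}-x$ is an admissible vector, given by a fixed finite formula in the data with $i\le j$. Admissible objects are generated by three rules.*

*(a) The $D_{i,0}$ and real linear combinations of admissible vectors are admissible vectors.*

*(b) The operators $I-D_{i,1}$ are admissible. So are $D_{i,d}(v_1,\dots,v_{d-1},\cdot)$, for $d\ge2$ and admissible vectors $v_1,\dots,v_{d-1}$.*

*(c) If $T_1,\dots,T_l$ and $v$ are admissible, so is $W(T_1,\dots,T_l)v$. Here $W$ is a real power series in noncommuting variables whose coefficients grow at most exponentially with the degree.*

The series in (c) converge when the $T_i$ have small norm. They cover the usual polynomial and rational weights. Thus the class contains the methods of Newton, Chebyshev, Halley and Jarratt and their multistep extensions. A node at which only $\Psi'$ is used is given multiplicity two.

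Three properties follow directly from the definition.

(M1) The nodes do not change when $\Psi$ is composed on the left with an isomorphism. They follow translations and dilations of the variable.

(M2) For a decoupled system $\Psi_1\oplus\Psi_2$, the nodes are the pairs of nodes of the two components.

(M3) Suppose a second operator has the same derivatives of orders $0\le d<n_i$ as $\Psi$ at $u_i$, for all $i\le j$. Then it produces the same $u_1,\dots,u_{j+1}$ from $x$.

For a Banach space $Z$, let $\mathcal P_\gamma(Z)$ be the set of polynomials $P(u)=u+\sum_{d\ge2}P_du^d$ on $Z$, with $P_d$ symmetric, $d$-linear and $\|P_d\|\le\gamma^{d-1}$. Let $\mathcal P(Z)=\bigcup_{\gamma>0}\mathcal P_\gamma(Z)$. We write $u_j^P(x)$ for the points that the method produces for $P$.

**Definition 2.** *The* order $q_j$ *of $u_j$ is the supremum of all $q$ such that $u_j^P(x)=O(\|x\|^q)$ as $x\to0$, for every $N$ and every $P\in\mathcal P(\mathbb R^N)$. The* order of the method *is $\rho=q_{m+1}$.*

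No uniformity in $P$ or $N$ is assumed. So $\rho$ is the order given by a Taylor expansion that is valid for all systems.

**Definition 3.** *For $q\in\{q_1,\dots,q_m\}$, let $\mu_q$ be the sum of the multiplicities of the nodes of order $q$. Let $k_q$ be the largest multiplicity of a node of order greater than $q$, with $k_q=1$ if there is none. The* index *of the method is*

$$\sigma=\max_q\,(\mu_q+k_q-1). \tag{5}$$

Since $n_1\ge2$, we have $\sigma\ge2$.

Trees are defined recursively. The symbol $\bullet$ is a tree of size one. If $\mathfrak t_1,\dots,\mathfrak t_d$ are trees and $d\ge2$, then $\mathfrak t=[\mathfrak t_1,\dots,\mathfrak t_d]$ is a tree of size $|\mathfrak t|=\sum|\mathfrak t_i|$. There are finitely many trees of each size. Put

$$\bullet^P(x)=x,\qquad \mathfrak t^P(x)=P_d\big(\mathfrak t_1^P(x),\dots,\mathfrak t_d^P(x)\big).$$

**Lemma 1.** *The orders $q_j$ are positive integers. There are real numbers $a_j(\mathfrak t)$ and $C_0\ge1$, depending only on the method, such that the following statements hold with $U_{j,d}^P=\sum_{|\mathfrak t|=d}a_j(\mathfrak t)\,\mathfrak t^P$.*

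*(i) For every Banach space $Z$, every $P\in\mathcal P_\gamma(Z)$ and $\|x\|\le1/(C_0\gamma)$,*

$$u_j^P(x)=\sum_{d\ge q_j}U_{j,d}^P(x),\qquad \|u_j^P(x)\|\le C_0\gamma^{q_j-1}\|x\|^{q_j}.$$

*(ii) If also $Q\in\mathcal P_\gamma(Z)$ and $\|P_d-Q_d\|\le\eta\gamma^{d-1}$ for all $d$, then*

$$\|u_j^P(x)-u_j^Q(x)\|\le C_0\eta\gamma^{q_j-1}\|x\|^{q_j}.$$

*(iii) There are $N$, $H\in\mathcal P(\mathbb R^N)$ and $h\in\mathbb R^N$ with $U_{j,q_j}^H(h)\ne0$ for all $j$.*

**Proof.** By dilation, it suffices to prove the expansion and the bounds for $\gamma=1$. Then $\|\mathfrak t^P(x)\|\le\|x\|^{|\mathfrak t|}$. Expand $P'(x)^{-1}$ in its Neumann series, and write

$$I-D_{i,1}=P'(x)^{-1}\big[(P'(x)-I)-(P'(u_i)-I)\big].$$

Successive substitution expresses $u_j$ as a formal sum of terms $a_j(\mathfrak t)\mathfrak t^P(x)$, with coefficients independent of $P$ and $Z$.

To obtain a majorant, repeat the substitutions with $x$ replaced by a scalar $t$, with $P$ replaced by $t+t^2+t^3+\cdots$, and with all coefficients replaced by their absolute values. The majorants of nodes and of admissible objects have no constant term. Each step forms a sum or a product, or substitutes such series into a convergent power series. Hence all the majorants converge near zero. For some $t_0>0$ depending only on the method, we therefore have

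$$\sum_{\mathfrak t}|\mathfrak t|\,|a_j(\mathfrak t)|\,t_0^{|\mathfrak t|}<\infty,\qquad u_j^P(x)=\sum_{d\ge1}U_{j,d}^P(x)\quad(\|x\|\le t_0). \tag{6}$$

Thus $q_j$ is the least $d$ for which $U_{j,d}^P\ne0$ for some finite-dimensional $P$, and $q_j=\infty$ if there is no such $d$. Clearly $q_1=1$.

Suppose that $q_1,\dots,q_{j-1}$ are finite. Trees act componentwise on direct sums, so a direct sum gives $H$ and $h$ with $U_{i,q_i}^H(h)\ne0$ for all $i<j$. Assume that $q_j=\infty$. Choose $\gamma$ with $H\in\mathcal P_{\gamma/2}$, and a multiple $x$ of $h$ with $\|x\|<t_0/\gamma$ and $u_i=u_i^H(x)\ne0$ for all $i<j$. For a small vector $a\ne0$, consider

$$H(u)+a\prod_{i<j}\|u-u_i\|_2^{2n_i}.$$

By (M3), this polynomial also produces $u_j=0$. It has a simple zero $\xi_a\ne0$ that tends to $0$ with $a$, and its normalization at $\xi_a$ lies in $\mathcal P_\gamma$ for small $a$. Then (6) and $q_j=\infty$ give $u_j=\xi_a$, a contradiction. Hence all $q_j$ are finite, and a direct sum gives (iii).

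Now let $Z$ be arbitrary, $x\in Z$ and $d<q_j$. The span $V$ of the vectors $\mathfrak t^P(x)$ with $|\mathfrak t|\le d$ is finite-dimensional. Let $\pi$ be a bounded projection onto $V$, and put $\widetilde P=\pi\circ P|_V$. Induction on the size gives $\mathfrak t^{\widetilde P}(x)=\mathfrak t^P(x)$ for $|\mathfrak t|\le d$. Therefore $U_{j,d}^P(x)=U_{j,d}^{\widetilde P}(x)=0$, and (6) gives (i).

Finally, replacing the multilinear maps in a tree one at a time gives $\|\mathfrak t^P(x)-\mathfrak t^Q(x)\|\le|\mathfrak t|\eta\|x\|^{|\mathfrak t|}$. Summing over $|\mathfrak t|\ge q_j$ proves (ii). □

**Lemma 2** (See [15,16]). *Let $f$ be a $C^k$ map from an open convex subset of a Banach space into $X$, and let $a_0,\dots,a_k$ be points of that subset. With $\Sigma_i=\{s\in[0,1]^i:\sum s_l\le1\}$, put*

$$\mathcal Kf(w)=f(a_0)+\sum_{i=1}^k\int_{\Sigma_i}f^{(i)}\Big(a_0+\sum_{l=1}^is_l(a_l-a_0)\Big)(w-a_0,\dots,w-a_{i-1})\,ds .$$

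*Then $\mathcal Kf$ is a polynomial of degree at most $k$. At a point that occurs $n$ times among the $a_i$, it has the same derivatives of orders $0,\dots,n-1$ as $f$.*

The cited result concerns real functions on $\mathbb R^N$. The version above follows by composing with a bounded linear functional and restricting to a finite-dimensional subspace that contains the points and the directions of differentiation.

We also need a consequence of the formula. Suppose that $\|a_i\|\le K$ and that $f,\dots,f^{(k)}$ are bounded by $\eta$ on the convex hull of the $a_i$. Then the multilinear coefficients of $\mathcal Kf$ are bounded by $C(k,K)\eta$.

## 3. Main Results

Fix a method of order $\rho\ge2$ and index $\sigma$. Under $(A_0)$ and $(A_{\sigma-1})$, define

$$\gamma=\max\Big\{\frac1R,\ \ L_{\sigma-1}^{1/(\sigma-1)},\ \max_{2\le d\le\sigma-1}\Big(\frac{\|F^{(d)}(0)\|}{d!}\Big)^{1/(d-1)}\Big\}. \tag{7}$$

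The last entry is omitted when $\sigma=2$.

**Theorem 1.** *There is a constant $C\ge1$, depending only on the method, with the following property. Let $X,Y$ be Banach spaces, let $(A_0)$ and $(A_{\sigma-1})$ hold, and put $r=1/(C\gamma)$. Then, for every $x_0\in\mathcal O(\xi,r)$, the iterates are well defined and remain in $\mathcal O(\xi,r)$. Moreover:*

*(i) For all $n\ge0$,*

$$\|x_{n+1}-\xi\|\le r^{1-\rho}\|x_n-\xi\|^\rho. \tag{8}$$

*(ii) $\lim_{n\to\infty}x_n=\xi$.*

*(iii) If $\Psi^{(\sigma)}(\xi)$ exists and $P$ is the Taylor polynomial of $F$ of degree $\sigma$ at $0$, then*

$$x_{n+1}-\xi=U_{m+1,\rho}^P(x_n-\xi)+o(\|x_n-\xi\|^\rho).$$

**Proof.** By (M1), we may work with $\gamma F(\cdot/\gamma)$, so we assume that $\gamma=1$. In this proof all constants, including those in $O(\cdot)$ and in the phrase "for small $\varepsilon$", depend only on the method.

Let $P$ be the Taylor polynomial of $F$ of degree $\sigma-1$, or of degree $\sigma$ when proving (iii). In the latter case $\|F^{(\sigma)}(0)\|\le L_{\sigma-1}\le1$. In both cases $P\in\mathcal P_1(X)$, and the remainder $\Theta=F-P$ satisfies $\|\Theta^{(\sigma-1)}(u)\|\le2\|u\|$.

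Put $\nu=\max_q\mu_q-1$, so that $n_i-1\le\nu\le\sigma-1$. For $0<t<1$, define

$$\eta(t)=\max_{0\le d\le\nu}\ \sup_{0<\|u\|\le t}\frac{\|\Theta^{(d)}(u)\|}{\|u\|^{\sigma-d}}. \tag{9}$$

Integration along rays gives $\eta(t)\le2$. In case (iii), it also gives $\eta(t)\to0$ as $t\to0$.

*Step 1: an auxiliary system.* Take $H$ and $h$ from Lemma 1(iii). Choose a linear functional $\varphi$ on $\mathbb R^N$ such that

$$c_i=\varphi\big(U_{i,q_i}^H(h)\big)\ne0\qquad(1\le i\le m).$$

Let $\bar q=\max_jq_j$. Let $\Lambda=\mathbb R[\lambda]/(\lambda^{\bar q+1})$ be the algebra of truncated polynomials, and fix a norm on the finite-dimensional space $E=\Lambda^N$.

Evaluating the coordinate polynomials of $H$ in $\Lambda$ defines a map $\widehat H\in\mathcal P_\Gamma(E)$, for some $\Gamma\ge1$. Its coefficients are $\Lambda$-multilinear, so

$$\mathfrak t^{\widehat H}(\varepsilon\lambda h)=(\varepsilon\lambda)^{|\mathfrak t|}\,\mathfrak t^H(h).$$

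By Lemma 1(i), for small $\varepsilon>0$ the method applied to $\widehat H$ at $\varepsilon\lambda h$ produces the points

$$e_i=\sum_{d=q_i}^{\bar q}\varepsilon^d\lambda^d\,U_{i,d}^H(h).$$

Give $Z=X\times E$ the maximum norm. Define $\ell_q(u,e)$ to be $\varphi$ applied to the coefficient of $\lambda^q$ in $e$. These linear functionals on $Z$ have norm $O(1)$, and for every $u\in X$,

$$\ell_{q_i}(u,e_i)=c_i\varepsilon^{q_i},\qquad \ell_q(u,e_i)=0\quad\text{if }q<q_i. \tag{10}$$

Fix also a smooth function $\chi:\mathbb R\to\mathbb R$ with $\chi(t)=1/t$ near each $c_i$.

*Step 2: the induction.* Let $x\in X$ and $\varepsilon=\|x\|>0$, and let $u_j$ be the points produced for $F$. We prove by induction on $j\le m+1$ that, for some constant $K_j$ and for small $\varepsilon$, the point $u_j$ is defined and

$$\|u_j-u_j^P(x)\|\le K_j\,\eta(K_j\varepsilon)\,\varepsilon^{q_j}. \tag{11}$$

This is trivial for $j=1$. Assume it for all indices up to $j\le m$, and put $w_i=(u_i,e_i)$. By Lemma 1(i), there is a constant $K$ with

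$$\|w_i\|\le K\varepsilon^{q_i}\qquad(i\le j).$$

Write $\eta=\eta(K\varepsilon)$. By (9), the data for $i\le j$ satisfy $D_{i,0}=O(\varepsilon)$, $I-D_{i,1}=O(\varepsilon)$ and $D_{i,d}=O(1)$. All admissible objects formed from them are therefore $O(\varepsilon)$, and $u_{j+1}$ is defined for small $\varepsilon$. By (M2), the points $w_1,\dots,w_{j+1}$ are those produced for $F\oplus\widehat H$.

*Step 3: interpolation, one order at a time.* Regard $\Theta$ as a function of $(u,e)$ that does not depend on $e$. For $q\in\{q_1,\dots,q_j\}$, taken in decreasing order, we construct polynomials $G_q:Z\to X$ with three properties.

(a) $G_q$ has degree at most $\sigma$, and its coefficient of degree $d$ is $O(\eta\varepsilon^{q(\sigma-d)})$.

(b) $G_q$ is $\ell_q^{k_q}$ times a polynomial.

(c) If $i\le j$ and $q_i=q$, then $\sum_{q'\ge q}G_{q'}$ and $\Theta$ have the same derivatives of orders $0\le d<n_i$ at $w_i$.

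Suppose that the $G_{q'}$ with $q'>q$ have been constructed, and put

$$f_q(w)=\varepsilon^{-q\sigma}\Big(\Theta-\sum_{q'>q}G_{q'}\Big)(\varepsilon^qw).$$

On $\|w\|\le K$, the derivatives of $f_q$ of orders $0,\dots,\nu$ are $O(\eta)$. For the term containing $\Theta$, this follows from (9). For the other terms it follows from (a), since their rescaled coefficients are $O(\eta\varepsilon^{(q'-q)(\sigma-d)})$ with $d\le\sigma$.

Apply Lemma 2 to $\chi(\ell_q(w))^{k_q}f_q(w)$ at the points $\varepsilon^{-q}w_i$ with $i\le j$ and $q_i=q$, each repeated $n_i$ times. The resulting polynomial $\mathcal K_q$ has degree at most $\mu_q-1\le\nu$ and coefficients $O(\eta)$. Define

$$G_q(w)=\varepsilon^{q\sigma}\big(\ell_q^{k_q}\mathcal K_q\big)(\varepsilon^{-q}w). \tag{12}$$

Its degree is at most $\mu_q+k_q-1\le\sigma$, so (a) and (b) hold. By (10), $\ell_q(\varepsilon^{-q}w_i)=c_i$ at the interpolation points. Hence $\ell_q\,\chi(\ell_q)=1$ near these points, and Leibniz's rule gives (c).

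Let $G=\sum_qG_q$. If $q<q_i$, then $\ell_q(w_i)=0$ and $n_i\le k_q$. By (b), all derivatives of $G_q$ of order less than $n_i$ then vanish at $w_i$. Together with (c), this gives

$$G^{(d)}(w_i)=\Theta^{(d)}(w_i)\qquad(i\le j,\ 0\le d<n_i).$$

Also $G(0)=0$, $G'(0)=O(\eta\varepsilon)$, and all coefficients of $G$ are $O(\eta)$.

*Step 4: comparison of two polynomials.* On $Z$, put

$$\widehat P=P\oplus\widehat H,\qquad Q=\widehat P+(G,0).$$

Since $F\oplus\widehat H=\widehat P+(\Theta,0)$, property (M3) shows that $Q$ produces $w_1,\dots,w_{j+1}$ from $w_1$.

We have $Q'(0)=I+O(\eta\varepsilon)$, so $\widetilde Q=Q'(0)^{-1}Q$ is defined for small $\varepsilon$. By (M1), it produces the same points. For $d\ge2$,

$$\widetilde Q_d-\widehat P_d=\big(Q'(0)^{-1}-I\big)\widehat P_d+Q'(0)^{-1}\big(Q_d-\widehat P_d\big),$$

and the norm of this difference is at most $C_1\eta\Gamma^{d-1}$ for a constant $C_1$. As $\eta\le2$, both $\widetilde Q$ and $\widehat P$ belong to $\mathcal P_{(1+2C_1)\Gamma}(Z)$.

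The polynomial $\widetilde Q$ depends on $x$, but Lemma 1(ii) is uniform over this class. It gives

$$\|w_{j+1}-u_{j+1}^{\widehat P}(w_1)\|=O(\eta\varepsilon^{q_{j+1}}).$$

By (M2), the first component of $u_{j+1}^{\widehat P}(w_1)$ is $u_{j+1}^P(x)$. This proves (11) for $j+1$.

*Step 5: conclusion.* By (11) with $j=m+1$ and Lemma 1(i), there are constants $\varepsilon_0<1$ and $C_2$ such that $\|u_{m+1}\|\le C_2\varepsilon^\rho$ for $\varepsilon\le\varepsilon_0$. If $x=0$, all the points $u_j$ are zero. Taking $C=\max\{1/\varepsilon_0,\,C_2^{1/(\rho-1)}\}$ gives (8) for one step. Hence

$$\|x_{n+1}-\xi\|\le(\|x_0-\xi\|/r)^{\rho-1}\|x_n-\xi\|$$

by induction on $n$, which proves (i) and (ii). Statement (iii) follows from (11), Lemma 1(i) and $\eta(t)\to0$. □

**Corollary 1.** *Suppose that a method of order $\rho\ge2$ uses only $\Psi$ and $\Psi'$, and that $q_1,\dots,q_m$ are pairwise distinct. Then it converges locally with order at least $\rho$ in every Banach space under $(A_0)$ and $(A_2)$. For smooth $\Psi$, the term of degree $\rho$ in its error equation involves no derivative beyond the third. If $\Psi'$ is evaluated only at $x$, then $(A_1)$ can replace $(A_2)$.*

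**Proof.** Here $\mu_q\le2$ and $k_q\le2$, so $\sigma\le3$. In the last case $k_q=1$ for all $q$, so $\sigma=2$. □

**Remark 1.** Repeated orders are covered by Theorem 1 itself. For instance, a Jarratt-type method evaluates $\Psi'$ at two nodes of order one. If it then evaluates only $\Psi$, at any number of nodes of distinct higher orders, its index is four. Thus $(A_3)$ suffices for all these methods and all admissible weights.

The next result shows that the smoothness in Theorem 1 cannot be lowered for any value of the index.

**Proposition 1.** *For each integer $\sigma\ge2$ there is a method of index $\sigma$ and order $\rho\ge\sigma$, using only $\Psi$ and $\Psi'$, with the following property. For every $s\in(\sigma-1,\sigma)$, it has exact order $s$ at the zero $t=0$ of $\Psi(t)=t+|t|^s$, although $\Psi^{(\sigma-1)}$ is Hölder continuous with exponent $s-\sigma+1$.*

**Proof.** Fix $1=b_1>\dots>b_{\sigma-1}>0$. Put

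$$v=\Psi'(x)^{-1}\Psi(x),\qquad y_2=x-v,\qquad y_{i+1}=y_i-\Psi'(x)^{-1}\Psi(y_i)\quad(2\le i\le\sigma).$$

Let $g(b)=\Psi'(x)^{-1}\Psi(y_2+bv)$, and let

$$\Delta=g[0,b_{\sigma-1},\dots,b_1,b_1]$$

be the divided difference of order $\sigma$. It is a fixed linear combination of $g(0)$, the $g(b_i)$ and $g'(1)=v$, so it is admissible. Take $y_{\sigma+1}+\Delta$ as the output.

The nodes $y_2+b_iv$ have order one and total multiplicity $\sigma$. For polynomials, $y_2=O(\|x\|^2)$ and $y_{i+1}=O(\|x\|\,\|y_i\|)$. The polynomial $t+t^2$ shows that $y_i$ has order exactly $i$. The nodes $y_i$ have multiplicity one, so the index is $\sigma$. For polynomials we also have $\Delta=O(\|v\|^\sigma)$, and hence $\rho\ge\sigma$.

Now let $\Psi(t)=t+|t|^s$. Then $y_2=O(|x|^s)$, $v/x\to1$ and $y_{i+1}=O(|x|^{s-1}|y_i|)$. In particular, $y_{\sigma+1}=o(|x|^s)$. The divided difference annihilates the affine part of $g$, and the remaining part is $\Psi'(x)^{-1}|v|^s|b+y_2/v|^s$. Therefore $\Delta=(\kappa+o(1))|x|^s$, where $\kappa$ is the same divided difference of $b^s$. By Rolle's theorem, $\kappa=\binom s\sigma b^{s-\sigma}$ for some $b\in(0,1)$. Thus $\kappa\ne0$. □

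We now turn to (3) with an arbitrary map $\vartheta$, which need not satisfy Definition 1. As in [5], we assume that $z=\vartheta(x,y)$, with $y$ the Newton point of $x$, satisfies

$$\|z-\xi\|\le\tau\|x-\xi\|^p\qquad\text{for }\|x-\xi\|<R_0\le R. \tag{13}$$

For $2<s\le3$, we use the following condition.

$(B_s)$ There are a bounded symmetric bilinear map $B$ and $M>0$ such that $\|F'(u)-I-B(u,\cdot)\|\le M\|u\|^{s-1}$ for $\|u\|<R$.

Condition $(A_2)$ implies $(B_3)$ with $B=\Psi'(\xi)^{-1}\Psi''(\xi)$ and $M=L_2/2$. We write

$$u\circ v=B(u,v),\qquad B_u=B(u,\cdot),\qquad \mathcal A(u)w=(u\circ u)\circ w-u\circ(u\circ w).$$

With $L=L_1$, define the following functions of $t\in[0,1/L)$:

$$\alpha=\frac1{1-Lt},\qquad \bar y=\tfrac32L\alpha t^2,\qquad \bar\beta=L\alpha\bar y,\qquad \bar S=L\alpha t+\bar\beta,\qquad \bar W=1+\bar S+\tfrac32\bar S^2 .$$

Put $\omega_2=\bar\beta+\frac12\bar S^2$ and, for $2<s\le3$,

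$$\omega_s=Lt\bar\beta+M\bar y^{\,s-1}+L^2t\bar y+\tfrac32LMt^s+\tfrac12(\bar S+Lt)\big(Mt^{s-1}+L^2\alpha t^2+\bar\beta\big).$$

Finally, for $2\le s\le3$ and $p\ge s$, let

$$g_s(t)=\tau t^{p-1}\Big[\omega_s+(\bar W-1)\bar\beta+\tfrac32\bar S^3+\tfrac12L\bar W\alpha\tau t^p\Big].$$

Inspection of each term shows that $g_s(t)/t^{p+s-1}$ is nondecreasing. Let $r_s>0$ be the largest $t\le\min\{R_0,\,2/(5L),\,\tau^{-1/(p-1)}\}$ with $g_s(t)\le1$.

**Theorem 2.** *Let $X,Y$ be Banach spaces, and assume $(A_0)$ and $(A_1)$.*

*(i) Let (13) hold with $p\ge s$. Suppose that either $s=2$, or $2<s\le3$ and $(B_s)$ holds with an associative product $\circ$. Then, for $x_0\in\mathcal O(\xi,r_s)$, the iterates (3) are well defined, converge to $\xi$, and satisfy*

$$\|x_{n+1}-\xi\|\le r_s^{\,1-p-s}\|x_n-\xi\|^{p+s}.$$

*(ii) Suppose that $(B_s)$ holds for some $s\in(2,3]$ and that $\circ$ is not associative. Then for every $p>2$ there is a map $\vartheta$ satisfying (13) for which*

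$$\limsup_{x_0\to\xi}\frac{\|x_1-\xi\|}{\|x_0-\xi\|^{p+2}}>0.$$

*In particular, under $(A_2)$ and for $p\ge3$, the estimate $\|x_1-\xi\|=O(\|x_0-\xi\|^{p+3})$ holds for every $\vartheta$ satisfying (13) if and only if $\circ$ is associative.*

**Proof.** We work with $F$ and denote the points of one step by $x,y,z,x_+$. Let $t=\|x\|<r_s$, $A=F'(x)$ and $a=A-I$. By $(A_1)$,

$$\|a\|\le Lt,\qquad \|A^{-1}\|\le\alpha,\qquad \|F(u)-u\|\le\tfrac12L\|u\|^2 .$$

Since $Ay=ax-(F(x)-x)$, we get $\|y\|\le\bar y\le t$. Also $\|z\|\le\tau t^p\le t$, so the step is defined. Put

$$\beta=A^{-1}(F'(y)-I),\qquad S=I-A^{-1}F'(y)=A^{-1}a-\beta,\qquad W=I+S+\tfrac32S^2.$$

Then $\|\beta\|\le\bar\beta$, $\|S\|\le\bar S$ and $\|W-I\|\le\bar W-1$. The identities $A^{-1}=I-S-\beta$ and $W(I-S)=I+\frac12S^2-\frac32S^3$ give

$$x_+=\Big[\beta-\tfrac12S^2+(W-I)\beta+\tfrac32S^3\Big]z-WA^{-1}\big(F(z)-z\big). \tag{14}$$

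For $s=2$, this yields $\|x_+\|\le g_2(t)t$.

Now assume $(B_s)$. Condition $(A_1)$ forces $\|B\|\le L$. Integrating $(B_s)$ along a ray gives $\|Ay-\frac12x\circ x\|\le(1+1/s)Mt^s$. Since $y=Ay-ay$, we obtain

$$\|y-\tfrac12x\circ x\|\le Lt\bar y+\tfrac32Mt^s. \tag{15}$$

Next, $\beta=(F'(y)-I)-a\beta$ and $S=a-A^{-1}a^2-\beta$. Hence

$$\begin{aligned}
\|\beta-\tfrac12B_{x\circ x}\|&\le Lt\bar\beta+M\bar y^{\,s-1}+L^2t\bar y+\tfrac32LMt^s,\\
\|S-B_x\|&\le Mt^{s-1}+L^2\alpha t^2+\bar\beta .
\end{aligned} \tag{16}$$

As $\|S^2-B_x^2\|\le(\bar S+Lt)\|S-B_x\|$ and $\mathcal A(x)=B_{x\circ x}-B_x^2$, it follows that

$$\|\beta-\tfrac12S^2-\tfrac12\mathcal A(x)\|\le\omega_s(t).$$

If $\circ$ is associative, then $\mathcal A=0$, and (14) gives $\|x_+\|\le g_s(t)t$. In both cases of (i), we have $g_s(t)\le(t/r_s)^{p+s-1}$. Induction on $n$ now proves (i).

The estimates above use neither associativity nor $p\ge s$ when $t$ is small. They give

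$$x_+=\tfrac12\mathcal A(x)z+O\big(t^s\|z\|+\|z\|^2\big). \tag{17}$$

If $\mathcal A$ vanishes identically, polarization gives

$$2(u\circ v)\circ w=u\circ(v\circ w)+v\circ(u\circ w).$$

Exchanging $u$ and $w$ and subtracting, we obtain $(u\circ v)\circ w=u\circ(v\circ w)$. Under the hypothesis of (ii), there are therefore unit vectors $u,w$ with $\mathcal A(u)w\ne0$. Take $\vartheta(x,y)=\|x\|^pw$ and $x=tu$. Then (17) gives $x_+=\frac12t^{p+2}\mathcal A(u)w+o(t^{p+2})$, which proves (ii). □

**Remark 2.** The product $\circ$ is associative for scalar equations, for fully decoupled systems, and whenever $\Psi''(\xi)=0$. In general it is unrelated to any multiplication that $X$ may carry. The step in the proof of [5, Theorem 1] that appeals to the commutativity of $X$ identifies expressions of the forms $u\circ(u\circ w)$ and $(u\circ u)\circ w$, and so requires $\mathcal A=0$.

The three special cases listed in [5], due to [2], [3] and [4] respectively, are

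$$z_n=x_n-2[\Psi'(x_n)+\Psi'(y_n)]^{-1}\Psi(x_n), \tag{18}$$

$$z_n=y_n-(I+S_n)\Psi'(x_n)^{-1}\Psi(y_n), \tag{19}$$

$$z_n=y_n-\tfrac14\big[I+(I-S_n)^{-1}\big]^2\Psi'(x_n)^{-1}\Psi(y_n). \tag{20}$$

For these, (13) can be proved under the same smoothness.

**Corollary 2.** *Under $(A_0)$ and $(A_2)$, method (3) with (18), (19) and (20) has local order at least $5$, $6$ and $6$, respectively. If $\circ$ is associative, the orders are at least $6$, $7$ and $8$.*

**Proof.** Assume $(B_s)$ and write $F(u)=u+\frac12u\circ u+\Theta(u)$. For (18),

$$\tfrac12[F'(x)+F'(y)]z=\tfrac12x\circ y+\tfrac12\Theta'(x)x-\Theta(x)+\tfrac12\Theta'(y)x .$$

The last term is $O(t^{2s-1})$. By (15),

$$z=\tfrac14x\circ(x\circ x)+\tfrac12\Theta'(x)x-\Theta(x)+O(t^{s+1}). \tag{21}$$

Now take $s=3$. Then (18) has $p=3$. The weights in (19) and (20) are $I+S+\kappa S^2+O(t^3)$, with $\kappa=0$ and $\kappa=5/4$, respectively. Using $A^{-1}=I-S-\beta$, (15) and (16), we find

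$$\begin{aligned}
z&=\big[\beta+(1-\kappa)S^2\big]y-\tfrac12y\circ y+O(t^5)\\
&=\tfrac18(x\circ x)\circ(x\circ x)+\tfrac{1-\kappa}2\,x\circ\big(x\circ(x\circ x)\big)+O(t^5).
\end{aligned}$$

Thus (13) holds with $p=4$ in both cases, and with $p=5$ for (20) when $\circ$ is associative. Theorem 2(i) completes the proof. □

## 4. Examples

Example 1 disproves the unrestricted order $p+3$ and shows that Corollary 1 is sharp for a published method. Example 2 concerns the smoothness in the associative case. Example 3 is an integral equation outside the hypotheses of [5–8].

**Example 1.** Let $X=Y=\mathbb R^2$ with the maximum norm, let $2<s\le3$, and put

$$\Psi(u,v)=\Big(u+\tfrac12v^2-v|v|^{s-1},\ \ v+\tfrac12u^2+u|u|^{s-1}\Big),\qquad\xi=0.$$

Conditions $(A_0)$, $(A_1)$ and $(B_s)$ hold, with $(u,v)\circ(u',v')=(vv',uu')$. For $x=(u,v)$ and $w=(w_1,w_2)$,

$$\mathcal A(x)w=(uw_2-vw_1)\,(u,-v).$$

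Use (3) with (18). Since $\Theta'(x)x=s\Theta(x)$, formula (21) becomes

$$z=\tfrac14uv\,(u,v)+\tfrac{s-2}2\big(-v|v|^{s-1},\,u|u|^{s-1}\big)+O(\|x\|^{s+1}).$$

Substitution into (17) gives

$$x_+=\tfrac{s-2}4\big(|u|^{s+1}+|v|^{s+1}\big)(u,-v)+O(\|x\|^{2s}).$$

As $2s>s+2$, every sequence with a sufficiently small $x_0\ne0$ converges with order exactly $s+2$.

For $s=3$, the operator is the polynomial $(u+v^2/2-v^3,\ v+u^2/2+u^3)$. The space $\mathbb R^2$ is a commutative Banach algebra under the componentwise product, and all hypotheses of [5, Theorem 1] hold on a small ball with $p=3$. The order is five, whereas that theorem asserts six.

This method therefore has $\rho=5$, and Corollary 1 applies to it. For $s<3$, the second derivative is only Hölder continuous, and the order falls below five.

**Example 2.** Let $\Psi(t)=t+t^2/2+|t|^s$ on $\mathbb R$, with $2<s<3$. Let $\vartheta(x,y)=|x|^p$ with $p\ge3$. As $x\to0^+$,

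$$\beta=\tfrac12x^2+(s-1)x^s+o(x^s),\qquad \tfrac12S^2=\tfrac12x^2+sx^s+o(x^s).$$

By (14), $x_+=-(1+o(1))x^{p+s}$. The exponent in Theorem 2(i) is thus attained. Even for scalar equations, $(B_s)$ with $s<3$ does not give the order $p+3$.

**Example 3.** Let $X=Y=L^3[0,1]$, let $k$ be measurable with $|k|\le1$, and define

$$\Psi(x)(s)=x(s)-\int_0^1k(s,t)\Big(\tfrac12x(t)^2+\tfrac16|x(t)|^3\Big)dt .$$

Then $\Psi(0)=0$, $\Psi'(0)=I$ and

$$\Psi''(x)(v,w)(s)=-\int_0^1k(s,t)\big(1+|x(t)|\big)v(t)w(t)\,dt .$$

Hölder's inequality gives $\|\Psi''(0)\|\le1$ and $\|\Psi''(x)-\Psi''(\tilde x)\|\le\|x-\tilde x\|$. Hence $(A_2)$ holds with $R=L_2=1$. Theorem 1 applies with $\gamma=1$ to every method of index three and order $\rho\ge2$. For $k\equiv1$, restriction to constant functions shows that $\Psi'''(0)$ does not exist.

## 5. Conclusions

For the methods of Definition 1, the order valid for polynomial systems of all dimensions carries over to simple roots in any Banach space under $(A_{\sigma-1})$. The index $\sigma$ depends only on the orders and multiplicities of the nodes, and for each of its values some method needs this much smoothness. For scheme (3) with $p\ge3$, a center-Lipschitz first derivative gives the order $p+2$. With a center-Lipschitz second derivative, the order $p+3$ holds for all $\vartheta$ exactly in the associative case.

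We have not computed the constant $C$ of Theorem 1, and an individual method may need less smoothness than its index indicates. Methods with memory and methods based on divided difference operators lie outside Definition 1 and remain to be studied.
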